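# Scale matrix estimation in high and low dimensions when the column space of the mean is unknown

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* 62H12, 62C20, 62F35

*Keywords:* Elliptically symmetric distributions; High-dimensional statistics; Minimax risk; Model uncertainty; Quadratic loss

**Abstract.** We study nonnegative definite estimators of the scale matrix $\Sigma$ in the $n\times p$ additive model $Y=M+\varepsilon$, under the loss $\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2$. The noise is elliptical with finite fourth moments. The column space of $M$, usually assumed known, is only known to lie in one of $K$ given subspaces of dimension $q$. If $p\ge n$ and these subspaces span $\mathbb R^n$, zero is the only estimator with bounded risk. If $k=n-q-p+1\ge1$, an explicit estimator exceeds the minimax risk for a known subspace by at most $C_qK^{4/(k+4)}$, whatever the subspaces are. For Gaussian noise, fixed $q$, $n=O(p)$ and least favourable subspaces, the resulting threshold is sharp. The excess risk is $o(p)$ if and only if $K^{4/(k+4)}=o(p)$, and zero is asymptotically minimax if and only if $K^{4/(k+4)}/p\to\infty$. We also show that, for Gaussian noise and fixed $q$ and $n-p$, not knowing the positions of $q$ outlying rows costs $o(p)$ if and only if $n-p\ge5q-4$.

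## 1. Introduction

Consider an $n\times p$ matrix of observations

$$Y=M+\varepsilon, \tag{1}$$

where $\varepsilon$ has the density $|\Sigma|^{-n/2}f\{\operatorname{tr}(\varepsilon\Sigma^{-1}\varepsilon^\top)\}$. The generating function $f$ is known, while the mean $M$ and the positive definite matrix $\Sigma$ are not. We are given a family $\mathcal V$ of $q$-dimensional subspaces of $\mathbb R^n$, with $1\le q<n$, and we assume that

$$\operatorname{col}(M)\subset V\quad\text{for some unknown }V\in\mathcal V. \tag{2}$$

Estimators of $\Sigma$ take symmetric nonnegative definite values. They are compared under the loss

$$L(\Sigma,\hat\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2. \tag{3}$$

The decision-theoretic literature deals with a single, known $V$. The residuals then give a sample covariance matrix $S$ with $m=n-q$ degrees of freedom. For Gaussian noise and $p\le m$, Selliah [12] adapted the triangular minimax estimator of James and Stein [8] to (3), and Haff [7] gave orthogonally invariant improvements on the multiples of $S$. Konno [10] treated $p>m$. Haddouche, Fourdrinier and Mezoued [6] handled both cases at once, for a class of elliptical densities, through estimators of the form $a(S+SS^+G)$. They motivate the model by low-rank signal recovery, and single out as their main assumption that the column space of $M$ is known, or close to a known subspace.

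We ask what this assumption is worth. Model (2) covers, for instance, a change of mean at an unknown time, outlying rows at unknown positions, and a few regressors chosen from a dictionary. It turns out that the high and low dimensions, which behave alike when $V$ is known, separate completely.

- When $p\ge n$, an estimator with bounded risk loses one rank for each dimension of the span of all the candidates.
- When $p\le m$, a list of $K$ candidates costs at most a multiple, depending on $q$, of
$$\rho=K^{4/(k+4)},\qquad\text{where } k=m-p+1. \tag{4}$$
For Gaussian noise, fixed $q$, $n=O(p)$ and the worst lists, estimation breaks down exactly when $\rho$ passes the order $p$.
- In every dimension, knowing $V$ only up to a positive angle makes the zero estimator minimax.

The closest work that we know of concerns other problems. For a single response with unknown variance, Baraud, Giraud and Huet [2] select a mean subspace with penalties that involve a root of the number of models, and Verzelen [13] describes a related breakdown in sparse regression. For scatter matrices, Davies [5] bounds the breakdown point of affine equivariant estimators by $\lfloor(n-p+1)/2\rfloor/n$. Risk bounds under contamination, such as those of Chen, Gao and Ren [3] and Novikov [11], require $n$ to be large compared with $p$. To our knowledge, no minimax result under (3) covers an unknown column space.

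Section 2 states the main results. Section 3 constructs the estimator, and Section 4 treats change points and outliers. Section 5 lists what remains open. The longer proofs are in the Appendix.

## 2. Minimax risks

### 2.1. The canonical forms of the model (1)

Each $V\in\mathcal V$ has its own canonical form. Let $Z$ ($q\times p$) and $U$ ($m\times p$) be the coordinates of the columns of $Y$ in orthonormal bases of $V$ and $V^\perp$. Then $S_V=U^\top U$ satisfies

$$\ker S_V=\{v\in\mathbb R^p:Yv\in V\}. \tag{5}$$

We assume finite fourth moments, and scale $f$ so that $E\varepsilon_{11}^2=1$ when $\Sigma=I_p$. We then write $E\varepsilon_{11}^4=3\kappa$, so that $\kappa\ge1/3$, with $\kappa=1$ for Gaussian noise. When $\Sigma=I_p$, the norm and the direction of $\varepsilon$ are independent. Hence, with $E_N$ the Gaussian expectation,

$$Eg(\varepsilon)=E_Ng(\varepsilon)\quad\text{or}\quad Eg(\varepsilon)=\kappa E_Ng(\varepsilon) \tag{6}$$

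according as $g$ is homogeneous of degree 2 or 4. In particular, if $V$ is the true subspace, the best multiple of $S_V$ has the risk

$$p-\frac{pm}{\kappa(p+m+1)}. \tag{7}$$

Let $\mathcal R(\mathcal V)$ be the minimax risk over all $(M,\Sigma)$ satisfying (2). We denote by $\mathcal R_0$ its value for a single subspace, and by $\mathcal R_K$ its supremum over families of at most $K$ subspaces. The zero estimator has risk $p$, so that $\mathcal R_0\le\mathcal R(\mathcal V)\le p$.

Below, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\preceq$ is the Loewner order, and all projections are orthogonal. The positive constants $c$ and $C$ may change from line to line.

### 2.2. The singular case

**Theorem 2.1.** *Let $p>m$ and let $\mathcal V$ be finite. If $\hat\Sigma$ has bounded risk under (2), then, almost everywhere,*

$$\hat\Sigma=S_VS_V^+\hat\Sigma\quad\text{for all }V\in\mathcal V.$$

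*If moreover $p\ge n$, and $s$ is the codimension of $\sum_{V\in\mathcal V}V$ in $\mathbb R^n$, then $\operatorname{rank}\hat\Sigma\le s$ almost everywhere, and*

$$p-s\le\mathcal R(\mathcal V)\le p-\frac{ps}{\kappa(p+s+1)}. \tag{8}$$

See Appendix A.1 for a proof. With one subspace, the theorem shows that the factor $SS^+$ in the estimators of [6] is forced by the loss. The next result, also proved in Appendix A.1, holds for all $n$ and $p$.

**Proposition 2.1.** *If $\bigcup_{V\in\mathcal V}V$ has a nonempty interior, then $\mathcal R(\mathcal V)=p$.*

This applies when only the rank of $M$ is known. It also applies when $V$ is known up to any positive angle, the size of $M$ being unrestricted.

### 2.3. The main results

We now take $p\le m$, with $k$ and $\rho$ as in (4).

**Theorem 2.2.** *Let $p\le m$ and $|\mathcal V|\le K$, and let $f$ have finite fourth moments.*

*(a) The estimator $\hat\Sigma_\lambda$ in (16), with $\lambda=eq\sqrt\rho$, has under (2) a risk at most*

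$$\mathcal R_0+C\rho, \tag{9}$$

*where $C$ depends only on $q$.*

*(b) For each $B>0$, there are $c>0$ and $p_0$, depending only on $q$ and $B$, such that $\mathcal R(\mathcal V)\le p-cp/\kappa$ whenever $\rho\le Bp$ and $p\ge p_0$.*

The proof is given in Section 3. For the converse, set

$$\bar\rho=\rho\wedge p,\qquad \ell=\log(ep/\bar\rho),\qquad \rho_*=\bar\rho\,\ell^{-4/(k+4)}.$$

**Theorem 2.3.** *Assume that the noise is Gaussian, that $p\le m$ and that $n\le bp$. There are constants $c$ and $C$, depending only on $q$ and $b$, such that*

$$\mathcal R_K\ge\mathcal R_0+c\rho_*-C \tag{10}$$

*and*

$$\mathcal R_K\ge p-C\big(1+p\sqrt{p/\rho}\,\big). \tag{11}$$

See Appendix A.4 for a proof. Apart from the additive constant, the bounds $C\bar\rho$ and $c\rho_*$ on the excess risk differ by the factor $\ell^{4/(k+4)}$. This factor is bounded when $k\ge\log\log p$, and also when $\bar\rho$ is of order $p$.

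**Corollary 2.1.** *Assume that the noise is Gaussian and that $q$ is fixed. Let $p\to\infty$, with $p\le m$ and $n=O(p)$. Then*

*(i) $\mathcal R_K-\mathcal R_0=o(p)$ if and only if $\rho=o(p)$;*

*(ii) $\mathcal R_K/p\to1$ if and only if $\rho/p\to\infty$.*

**Proof.** Sufficiency follows from (9) and (11). If $\rho/p$ is bounded below along a subsequence, so is $\rho_*/p$, and (10) gives necessity in (i). If $\rho/p$ is bounded above along a subsequence, Theorem 2.2(b) gives necessity in (ii). □

The exponent in (4) has a heuristic explanation. An undetected mean which inflates a variance by a factor $\lambda$ costs about $\lambda^2$. A wrong candidate imitates such a mean with probability about $\lambda^{-k/2}$, and discarding it costs about one unit. The terms $\lambda^2$ and $K\lambda^{-k/2}$ balance at $\rho$.

## 3. Triangularly invariant estimators

Let $p\le n$. Write $Y=QT^\top$, where $Q$ has orthonormal columns and $T$ is lower triangular with positive diagonal. The invariant estimators under the lower triangular group are those of the form $TD(Q)T^\top$. The following lemma is a case of the Hunt–Stein theorem (see Kiefer [9]).

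**Lemma 3.1.** *For every estimator, there is an estimator $TD(Q)T^\top$, with $D(Q)\succeq0$, whose maximum risk under (2) is not larger.*

Set $\mu_i=n+p+1-2i$. Selliah's constants $d_1,\dots,d_p$ are the solution of

$$\mu_i(\mu_i+1)d_i+\sum_{j=1}^p(\mu_i\wedge\mu_j)d_j=\mu_i,\qquad 1\le i\le p. \tag{12}$$

Let $D_0=\operatorname{diag}(d_i)$, $\gamma=\sum_i\mu_id_i$ and $r=r(p,n)=p-\gamma/\kappa$. For a symmetric matrix $H$, define

$$\mathcal B(H)=\sum_{i,j}\mu_i\mu_jH_{ij}^2+\sum_{i,j}(\mu_i\wedge\mu_j)(H_{ij}^2+H_{ii}H_{jj}).$$

The second sum is nonnegative, since the matrix $(\mu_i\wedge\mu_j)$ is nonnegative definite.

**Lemma 3.2.** *(i) At $M=0$, the risk of $TD(Q)T^\top$ is*

$$r+\kappa E\,\mathcal B\{D(Q)-D_0/\kappa\}. \tag{13}$$

*(ii) We have $0<d_1<\dots<d_p$, $(\mu_i+1)d_i\le1$, and $(\mu_p+1)d_p+\sum_id_i=1$.*

*(iii) We have $p/3\le\gamma\le p$ and $\sum_{i\le\lceil p/2\rceil}d_i\ge p/(12n)$.*

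*(iv) For Gaussian noise and $p\ge2$, $r(p,n)\le r(p-1,n)+2$.*

Both lemmas are proved in Appendix A.2. They show that $\mathcal R_0\ge r$.

Let $P_i$ be the projection orthogonal to the first $i-1$ columns of $Y$. Set $P=P_{p+1}$, $n_i=n-i+1$ and $\alpha_i=d_i-d_{i-1}$, with $d_0=0$. By Lemma 3.2(ii), the $\alpha_i$ are positive, and

$$TD_0T^\top=\sum_{i=1}^p\alpha_iY^\top P_iY,\qquad\sum_{i=1}^p\alpha_in_i=\sum_{i<p}d_i+\mu_pd_p\le1. \tag{14}$$

We modify each $P_i$ so that it nearly annihilates every candidate vector lying close to $\operatorname{col}(Y)$. For $p\le m$ and $\lambda\ge1$, let $A_i$ be the matrix closest to $P_i$, in Frobenius norm, in the compact convex set

$$\Big\{A:\ 0\preceq A\preceq P_i,\quad a^\top Aa\le\frac{\lambda n_i}{k}\,a^\top Pa\ \text{ for all }a\in\textstyle\bigcup_{V\in\mathcal V}V\Big\}. \tag{15}$$

Each candidate imposes one $q\times q$ linear matrix inequality. Let $\hat P_i$ be the spectral projection of $A_i$ for the eigenvalues at least $1/2$, and set

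$$\hat\Sigma_\lambda=\frac1\kappa\sum_{i=1}^p\alpha_i\,Y^\top\hat P_iY. \tag{16}$$

This estimator is nonnegative definite and invariant. It is semialgebraic in $Y$, and hence measurable.

**Proposition 3.1.** *Let $p\le m$, $|\mathcal V|\le K$, $\lambda\ge1$ and $\omega=1+K(eq/\lambda)^{k/2}$. Under (2),*

$$E\operatorname{tr}(\hat\Sigma_\lambda\Sigma^{-1})\ge\frac{\gamma-C\omega}{\kappa},\qquad E\operatorname{tr}(\hat\Sigma_\lambda\Sigma^{-1})^2\le\frac{\gamma+C\lambda^2}{\kappa}, \tag{17}$$

*where $C$ depends only on $q$.*

The proof is in Appendix A.3.

**Proof of Theorem 2.2.** By (17), the risk of $t\hat\Sigma_\lambda$, for $t>0$, is at most

$$p-\kappa^{-1}\{2t(\gamma-C\omega)-t^2(\gamma+C\lambda^2)\}.$$

Take $\lambda=equ^2\sqrt\rho$ with $u\ge1$. Since $K\rho^{-k/4}=\rho$, we have $\omega\le1+\rho/u$. The choice $t=u=1$ gives the bound $r+C\rho$, which proves (a). For (b), choose $u$ and $p_0$ so that $C\omega\le p/6$. Then $\gamma-C\omega\ge p/6$ and $\gamma+C\lambda^2=O(p)$, and the best $t$ gives the result. □

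Taking $K=1$ in this proof also gives

$$r\le\mathcal R_0\le r+C. \tag{18}$$

## 4. Examples

### 4.1. A change of mean at an unknown time

Let $n\ge3$. Suppose that the rows of $M$ take one value up to an unknown time $j\in\{1,\dots,n-1\}$ and another value afterwards. Then $q=2$, and $V_j$ is spanned by $\mathbf 1$ and the indicator vector $\mathbf 1_j$ of $\{1,\dots,j\}$.

**Proposition 4.1.** *If $p\ge n-1$, zero is the only estimator with bounded risk. If $p\le n-2$, then $\mathcal R(\mathcal V)\le\mathcal R_0+Cn^{4/(n-p+3)}$ for an absolute constant $C$.*

**Proof.** The $V_j$ span $\mathbb R^n$, so Theorem 2.1 covers $p\ge n$. If $p=n-1$, then $\operatorname{col}(Y)$ is almost surely a hyperplane which does not contain $\mathbf 1$. It therefore contains $n-1$ independent vectors $\mathbf 1_j-c_j\mathbf 1$. By (5), the kernels of the $S_{V_j}$ span $\mathbb R^p$, and Theorem 2.1 applies again. The last claim is (9). □

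For Gaussian noise, (7) shows that the minimax risk is at most $(1/2+o(1))p$ when $n=p+2$. It equals $p$ when one observation is removed.

### 4.2. Outlying rows

Suppose that $M$ has at most $q$ nonzero rows, at unknown positions. Then $\mathcal V$ consists of the $K=\binom nq$ coordinate subspaces.

**Proposition 4.2.** *If $n-p<q$, zero is the only estimator with bounded risk. Assume next that the noise is Gaussian, that $q$ and $n-p\ge q$ are fixed, and that $p\to\infty$. Then*

$$\mathcal R(\mathcal V)-\mathcal R_0=p^{\beta+o(1)},\qquad\beta=\min\Big\{1,\frac{4q}{n-p-q+5}\Big\},$$

*and this difference is $o(p)$ if and only if $n-p\ge5q-4$.*

See Appendix A.4 for a proof. The breakdown bound of Davies [5] asks for about two spare observations per outlier. Attaining the minimax risk to first order requires about five.

## 5. Conclusions and perspectives

Under the quadratic loss, knowledge of the column space of the mean cannot be dispensed with when $p\ge n$. When $p\le n-q$, it can be replaced by any list with $K^{4/(k+4)}=o(p)$, at a cost $o(p)$, for fixed $q$.

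Several points remain open. For small $k$ and $\rho=o(p)$, we have not closed the logarithmic gap between (9) and (10). Theorem 2.3 is proved only for Gaussian noise and $n=O(p)$, and its proof uses the nonnegativity of the estimators. We have not optimized the dependence on $q$. Finally, (9) is crude when $p^2=O(n)$, since for Gaussian noise $\mathcal R_0$ is then bounded.

## Appendix

### A.1. Estimators with bounded risk

If the risk of $\hat\Sigma$ is bounded, so is $E\operatorname{tr}(\hat\Sigma\Sigma^{-1})$. Moreover,

$$v^\top\hat\Sigma v\le\operatorname{tr}(\hat\Sigma\Sigma^{-1})\,v^\top\Sigma v. \tag{A.1}$$

We also use the following fact. If the law of $Y_\eta$ tends to that of $Y_0$ in total variation, and $\phi(Y_\eta)\to0$ in probability for a measurable $\phi$, then $\phi(Y_0)=0$ almost surely.

**Proof of Theorem 2.1.** Fix $V$ and use its canonical form. Let $G_0$ ($q\times p$) and $G$ ($m\times p$) be the two blocks of the noise for $\Sigma=I_p$. Write $G=(G_1,G_2)$, where $G_1$ is $m\times m$. Let $\theta$ ($q\times p$) and $A$ ($p\times p$) be standard Gaussian, independent of each other and of the noise. With $J_\eta=\operatorname{diag}(I_m,\eta I_{p-m})$, define $Y_\eta$ by

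$$Z_\eta=\theta+G_0J_\eta A,\qquad U_\eta=GJ_\eta A.$$

Given $(\theta,A)$, this is the model with $\Sigma=A^\top J_\eta^2A$.

Let $v\in\ker U_\eta$ be a unit vector, and split $Av$ as $(x_1,x_2)$. Then $x_1=-\eta G_1^{-1}G_2x_2$, so that

$$v^\top\Sigma v\le\eta^2(1+\|G_1^{-1}G_2\|^2)\|A\|^2.$$

Let $\phi(Y)$ be the maximum of $v^\top\hat\Sigma(Y)v$ over the unit vectors of $\ker U$. By (A.1), $\phi(Y_\eta)\to0$ in probability as $\eta\to0$.

Given the noise, $Y_\eta$ is Gaussian, with a covariance which is continuous in $\eta$ and nonsingular at $\eta=0$. Its law thus converges in total variation to a law with a positive density. Hence $\phi=0$ almost everywhere, which is the first claim.

If $p\ge n$, then $Y$ maps $\mathbb R^p$ onto $\mathbb R^n$ almost surely. By (5), $\sum_V\ker S_V=Y^{-1}(\sum_VV)$ has codimension $s$. So $\operatorname{rank}\hat\Sigma\le s$, and the loss is at least $p-s$. The upper bound in (8) is (7) for the subspace $\sum_VV$. □

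**Proof of Proposition 2.1.** Let $\mathcal O$ be the interior of the cone $\bigcup V$, and let $\hat\Sigma$ have bounded risk. Let $x$ have a density which is positive exactly on $\mathcal O$, and let $\sigma$ be exponential. Take them independent of each other and of a noise matrix $(G,g)$ with $\Sigma=I_p$ and last column $g$. Set $Y_\eta=(\sigma G,\ x+\eta\sigma g)$. Given $(x,\sigma)$, this is the model with $M=xe_p^\top$ and $\Sigma=\sigma^2\operatorname{diag}(1,\dots,1,\eta^2)$.

By (A.1), $\hat\Sigma_{pp}(Y_\eta)\to0$ in probability. By continuity of translations in $L^1$, the law of $Y_\eta$ tends in total variation to that of $(\sigma G,x)$. As $G$ is spherical, this limit has a density which is positive almost everywhere on $\{Ye_p\in\mathcal O\}$. So $\hat\Sigma e_p=0$ almost everywhere on this set.

The same argument gives $\hat\Sigma v=0$ almost everywhere on $\{Yv\in\mathcal O\}$, for each $v$ in a countable dense set of unit vectors. If $Ye_p\in\mathcal O$, the vectors $v$ of this set with $Yv\in\mathcal O$ span $\mathbb R^p$. Hence $\hat\Sigma=0$ almost everywhere on $\{Ye_p\in\mathcal O\}$. For $\Sigma=I_p$ and $M=txe_p^\top$ with $x\in\mathcal O$ fixed, this event has a probability tending to one as $t\to\infty$. The maximum risk is therefore at least $p$. □

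### A.2. Invariance and Selliah's constants

**Proof of Lemma 3.1.** We may assume that the given estimator has a finite maximum risk $R$. Let $P^*$ be the law of $Y$ when $M=0$, $\Sigma=\sigma^2I_p$ and $\sigma$ is exponential. It is equivalent to Lebesgue measure. The estimators with maximum risk at most $R$ form a convex and bounded subset of $L^2(P^*)$, which is closed by Fatou's lemma. This set is thus weakly compact.

A lower triangular matrix $B$ with positive diagonal acts on this set by sending $\hat\Sigma$ to $Y\mapsto B^{-1}\hat\Sigma(YB^\top)B^{-\top}$. This map is affine. Its graph is convex and closed, so it is weakly continuous. The group is solvable, and the Markov–Kakutani theorem, applied along its derived series, gives a common fixed point $\hat\Sigma$. By Fubini's theorem, $T^{-1}\hat\Sigma T^{-\top}$ is almost everywhere a function of $Q$. □

**Proof of Lemma 3.2.** (i) Take $\Sigma=I_p$, so that $Q$ is uniform and independent of $T$. For Gaussian noise, put $W=T^\top T$. By Bartlett's decomposition, the $W_{ii}$ are independent $\chi^2_{\mu_i}$ variables, and $EW_{ij}^2=\mu_i\wedge\mu_j$ for $i\ne j$. The law of $W$ is invariant under conjugation by diagonal sign matrices, so a product of entries has mean zero unless its indices pair off. With (6), this gives in general

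$$E\operatorname{tr}(THT^\top)=\sum_i\mu_iH_{ii},\qquad E\operatorname{tr}(THT^\top)^2=\kappa\mathcal B(H).$$

The system (12) says that $D_0$ maximizes $2\sum_i\mu_iH_{ii}-\mathcal B(H)$. The maximum is $\gamma=\mathcal B(D_0)$, and completing the square gives (13).

(ii) Divide the $i$th equation of (12) by $\mu_i$ and subtract consecutive equations. As $\mu_{i+1}=\mu_i-2$, we get

$$(\mu_i+1)d_i=(\mu_{i+1}+1)d_{i+1}+\frac2{\mu_i\mu_{i+1}}\sum_{j>i}\mu_jd_j.$$

So all the $d_i$ have the sign of $d_p$, and they are positive by (12). It follows that $(\mu_i+1)d_i$ decreases in $i$, and hence so does $\mu_id_i$. Since $\mu_i\ge2(p-i)$,

$$(\mu_i+1)d_i\le\{\mu_i-1+2(p-i)/\mu_i\}\,d_{i+1}\le\mu_id_{i+1},$$

whence $d_i<d_{i+1}$. The two remaining claims are read from (12), the last one at $i=p$.

(iii) Restricting $H$ to multiples of $I_p$ gives $\gamma\ge np/(n+p+1)\ge p/3$, and (ii) gives $\gamma\le p$. As $\mu_id_i$ decreases, its first $\lceil p/2\rceil$ terms add up to at least $p/6$. It remains to use $\mu_i\le2n$.

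(iv) Let $d_i'$, $\mu_i'=\mu_i-1$ and $\gamma'$ correspond to $(p-1,n)$, and put $s=\sum_id_i'\le1$. The choice $H=\operatorname{diag}(d'_1,\dots,d'_{p-1},0)$ gives

$$\gamma\ge\gamma'+2s-2\sum_i(\mu_i'+1)d_i'^2-s^2\ge\gamma'-1.\qquad\square$$

### A.3. Risk calculations

We use Lemma 2.2 of Dasgupta and Gupta [4] in the following form. If $\Pi$ is a uniformly distributed projection of rank $j$ in $\mathbb R^N$ and $a$ is a unit vector, then

$$\Pr(|\Pi a|^2\le tj/N)\le(et)^{j/2},\qquad t>0. \tag{A.2}$$

**Lemma A.1.** *Let $\Pi$ be a uniform projection of rank $k+q-1$ in $\mathbb R^N$, and let $W$ be a subspace of dimension at most $q$. The probability that $|\Pi a|^2<t(k/N)|a|^2$ for some $a\in W$ is at most $q(eqt)^{k/2}$.*

**Proof.** Take orthonormal vectors $a_1,\dots,a_q$ whose span contains $W$. A unit vector of $W$ has a coordinate of modulus at least $q^{-1/2}$. So, on the event considered, some $\Pi a_j$ is at squared distance less than $qtk/N$ from the span of the other $\Pi a_l$. This distance is the length of the projection of $a_j$ on $\operatorname{col}(\Pi)\cap\{a_l:l\ne j\}^\perp$. The latter is a uniform $k$-dimensional subspace of a space of dimension $N-q+1$. Apply (A.2) and sum over $j$. □

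**Proof of Proposition 3.1.** By invariance, take $\Sigma=I_p$. Let $V$ be the true subspace. A subscript $(i)$ will denote the columns $i,\dots,p$ of a matrix, and we put $G_i=P_i\varepsilon_{(i)}$.

Given the first $i-1$ columns, $P_i$ is fixed and $\varepsilon_{(i)}$ is spherical. So $\|G_i\|$ has the law of the norm of a fixed $n_i\times(p-i+1)$ submatrix of $\varepsilon$. By (6) and the usual bound on the norm of a Gaussian matrix,

$$E\|G_i\|^2\le Cn_i,\qquad E\|G_i\|^4\le C\kappa n_i^2. \tag{A.3}$$

*Step 1: few directions are discarded.* Let $r_i=\operatorname{rank}(P_i-\hat P_i)$. Then $r_i\le4\|P_i-A_i\|_F^2$.

Choose a fixed orthogonal matrix $(O_1,O_2)$ such that $M_{(i)}O_2=0$, where $O_1$ has $u=q\wedge(p-i+1)$ columns. Let $\mathcal F$ be generated by the first $i-1$ columns of $Y$, by $G_iO_1$ and by $(G_iO_2)^\top G_iO_2$. Given $\mathcal F$, the subspace $\operatorname{col}(G_iO_2)$ is uniform in $\operatorname{col}(P_i)$.

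Let $P'$ be the projection on the orthogonal complement of $\operatorname{col}(P_iY_{(i)}O_1)$ in $\operatorname{col}(P_i)$. It is $\mathcal F$-measurable, and $\operatorname{col}(P)=\operatorname{col}(P')\cap\operatorname{col}(G_iO_2)^\perp$. Hence, given $\mathcal F$, $P$ is a uniform projection of rank $n-p=k+q-1$ in $\operatorname{col}(P')$.

Call $V'\in\mathcal V$ *bad* if $|P'a|^2>(\lambda n_i/k)|Pa|^2$ for some $a\in V'$. By Lemma A.1 with $W=P'V'$, this has conditional probability at most $q(eq/\lambda)^{k/2}$. The projection on the part of $\operatorname{col}(P')$ orthogonal to all the bad subspaces belongs to the set (15). Its squared distance to $P_i$ is at most $q(1+\#\text{bad})$. Therefore $E(r_i\mid\mathcal F)\le C\omega$.

The variable $\|G_iO_1\|^2+\|G_iO_2\|^2$ is $\mathcal F$-measurable and lies between $\|G_i\|^2$ and $2\|G_i\|^2$. With (A.3), we obtain

$$E(r_i\|G_i\|^2)\le C\omega n_i. \tag{A.4}$$

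*Step 2: little of the mean is left.* Since $\hat P_i\preceq2A_i$, the constraint in (15) gives

$$\|\hat P_iM\|_F^2\le2(\lambda n_i/k)\|PM\|_F^2.$$

Take $(O_1,O_2)$ as above for $i=1$. As $PY=0$, we have $\|PM\|_F=\|P\varepsilon O_1\|_F$. This is at most the norm of the part of $\varepsilon O_1$ orthogonal to $\operatorname{col}(\varepsilon O_2)$. The square of that norm is homogeneous of degree two in $\varepsilon$, and is $\chi^2_{u(n-p+u)}$ for Gaussian noise. By (6), $E\|PM\|_F^4\le C\kappa k^2$, so that

$$E\|\hat P_iM\|_F^4\le C\kappa\lambda^2n_i^2. \tag{A.5}$$

*Step 3: comparison with the noise.* Let $P_i^0$ be the projection orthogonal to the first $i-1$ columns of $\varepsilon$. Let $\Pi_i$ and $\Pi_i'$ be the projections on $\operatorname{col}(P_i)\cap V^\perp$ and $\operatorname{col}(\hat P_i)\cap V^\perp$. Since $\operatorname{col}(M)\subset V$, we have

$$\Pi_i'\preceq\Pi_i\preceq P_i^0,\qquad\Pi_i'\preceq\hat P_i.$$

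The differences $\Pi_i-\Pi_i'$, $P_i^0-\Pi_i$ and $\hat P_i-\Pi_i'$ have ranks at most $r_i$, $q$ and $q$. Define

$$\Phi=\frac1\kappa\sum_i\alpha_i\varepsilon^\top P_i^0\varepsilon,\qquad\Phi'=\frac1\kappa\sum_i\alpha_i\varepsilon^\top\Pi_i'\varepsilon,\qquad\Psi=\frac1\kappa\sum_i\alpha_iY^\top(\hat P_i-\Pi_i')Y.$$

Then $\hat\Sigma_\lambda=\Phi'+\Psi$, with $0\preceq\Phi'\preceq\Phi$ and $\Psi\succeq0$. By (14), $\Phi$ is Selliah's estimator computed from $\varepsilon$. So $E\operatorname{tr}\Phi=E\operatorname{tr}\Phi^2=\gamma/\kappa$. Also $E\|\Phi\|^2\le C/\kappa$, by (14), Minkowski's inequality and (A.3) with $M=0$.

The projection $P_i^0-\Pi_i$ depends only on the first $i-1$ columns of $\varepsilon$, and annihilates them. Hence $E\operatorname{tr}\{\varepsilon^\top(P_i^0-\Pi_i)\varepsilon\}\le qn_i$. Moreover, $\operatorname{tr}\{\varepsilon^\top(\Pi_i-\Pi_i')\varepsilon\}\le r_i\|G_i\|^2$. By (A.4) and (14), $E\operatorname{tr}(\Phi-\Phi')\le C\omega/\kappa$, which gives the first inequality in (17).

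Next,

$$\operatorname{tr}\{Y^\top(\hat P_i-\Pi_i')Y\}\le2\|\hat P_iM\|_F^2+2q\|G_i\|^2.$$

So (A.3), (A.5) and (14) give $E(\operatorname{tr}\Psi)^2\le C\lambda^2/\kappa$. The second inequality in (17) follows from

$$\operatorname{tr}\hat\Sigma_\lambda^2\le\operatorname{tr}\Phi^2+2\|\Phi\|\operatorname{tr}\Psi+(\operatorname{tr}\Psi)^2.\qquad\square$$

### A.4. Lower bounds

In this section, the noise is Gaussian, $\Sigma=I_p$, $p\le m$ and $n\le bp$. We assume $p\ge8$, since Theorem 2.3 is otherwise trivial. Fix $\lambda\ge4$. We write $E_0$ for the expectation at $M=0$, and $E_a$ for the expectation at $M=\sqrt{\lambda n}\,ae_p^\top$, where $a$ is a unit vector.

Write $Q=(Q_1,z)$, where $z$ is the last column. Let $P_F$ be the projection on $F=\operatorname{col}(Q_1)^\perp$, which has dimension $h=n-p+1=k+q$. Let $s_h$ be the area of the unit sphere of $\mathbb R^h$. Define

$$\psi_a(Q)=\mathbb 1\{|P_Fa|^2\le2h/n\}\ s_h\int_0^\infty t^{h-1}\varphi\big(tz-\sqrt{\lambda n}\,P_Fa\big)\,dt,$$

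where $\varphi(x)=(2\pi)^{-h/2}e^{-|x|^2/2}\,\mathbb 1\{|x|^2\le2h\}$. Without the two indicators, this is the likelihood ratio of $Q$ under $E_a$ with respect to $E_0$. So $\psi_a$ is a lower bound for that ratio.

For a probability $\pi$ on the unit vectors of $\bigcup V$, set

$$\Gamma=n\int\psi_a(Q)\,Q_1^\top aa^\top Q_1\,d\pi(a).$$

When needed, we complete $\Gamma$ to a $p\times p$ matrix by zeros.

**Lemma A.2.** *(i) Under $E_0$, the law of $\Gamma$ is invariant under orthogonal conjugation. Moreover, $E_0\Gamma=\tau I_{p-1}$, where $\tau\in[1/4,1]$ does not depend on $\pi$.*

*(ii) If $\vartheta$ denotes the angle between $a$ and $a'$, then, for an absolute constant $C$,*

$$E_0\|\Gamma\|_F^2\le n^2C^h\iint(a^\top a')^2\min\Big\{\sqrt\lambda,\frac1{\sin\vartheta}\Big\}^{h-1}d\pi(a)\,d\pi(a'). \tag{A.6}$$

**Proof.** (i) The function $\psi_a$ depends only on $(F,z)$, and $(Q_1O,z)$ has the law of $Q$ for every orthogonal $O$. This gives the invariance, with $\tau=nE_0(\psi_a|Q_1^\top a|^2)/(p-1)$.

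On the event $\{|P_Fa|^2\le2h/n\}$, we have $E_0(\psi_a\mid Q_1)=\Pr(\chi_h^2\le2h)\in[1/2,1]$. This event has probability at least $1/2$. Conditioning on it can only increase the mean $(p-1)/n$ of $|Q_1^\top a|^2=1-|P_Fa|^2$. Hence $1/4\le\tau\le1$.

(ii) Put $\eta^2=2h/(\lambda n)\le1/2$. The integrand defining $\psi_a$ vanishes outside an interval of length $2\sqrt{2h}$, on which $t\le2\sqrt{2h\lambda}$. It vanishes identically unless $|Pa|\le\eta$. As $s_h\le(C/h)^{h/2}$, we get

$$\psi_a\le C^h\lambda^{(h-1)/2}\,\mathbb 1\{|Pa|\le\eta\}.$$

Under $E_0$, $P$ is uniform of rank $h-1$. By (A.2), $\Pr(|Pa|\le\eta)\le(C/\lambda)^{(h-1)/2}$.

Write $a'=a\cos\vartheta+a''\sin\vartheta$, with $a''$ a unit vector orthogonal to $a$. If $|Pa|\le\eta$ and $|Pa'|\le\eta$, then $|Pa''|\le2\eta/\sin\vartheta$. To bound the probability of this, we may fix $P$ and draw the orthonormal pair $(a,a'')$ uniformly. When $|Pa|^2\le1/2$, the compression of $P$ to $a^\perp$ has $h-1$ eigenvalues at least $1/2$. So, given $a$, (A.2) bounds the probability of $|Pa''|\le2\eta/\sin\vartheta$ by $\{C/(\lambda\sin^2\vartheta)\}^{(h-1)/2}$. Therefore

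$$E_0(\psi_a\psi_{a'})\le C^h\min\{\sqrt\lambda,1/\sin\vartheta\}^{h-1}.$$

Finally, $\|\Gamma\|_F\le n\|\int\psi_aaa^\top d\pi(a)\|_F$, and (A.6) follows. □

Suppose that $\pi$ has a density, bounded in terms of $q$, with respect to the uniform law on the unit sphere of one subspace $V$. Then $\Pr(\sin\vartheta\le t)\le Ct^{q-1}$. The double integral in (A.6) is thus at most

$$C\sum_{i\ge0}(2^{-i}\sqrt\lambda)^{h-1}(2^{i+1}/\sqrt\lambda)^{q-1}\le C\lambda^{k/2}. \tag{A.7}$$

Now let $\hat\Sigma=TD(Q)T^\top$ have maximum risk $r+\delta<\infty$ under (2). By (13), $\delta\ge0$. For $1\le j<p$, let $D^{(j)}$ be the generalized Schur complement in $D=D(Q)$ of its last $j\times j$ block, completed by zeros (the shorted matrix of Anderson and Trapp [1]). Thus $0\preceq D^{(j)}\preceq D$ and $\operatorname{rank}(D-D^{(j)})\le j$.

**Lemma A.3.** *We have $E_0\operatorname{tr}(D^{(j)}\Gamma)\le3\sqrt{\delta+1}/\lambda$.*

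**Proof.** Let $a\in\bigcup V$ be a unit vector. The leading $(p-1)\times(p-1)$ block of $\hat\Sigma$ is $T_1D_{11}(Q)T_1^\top$, where $T_1$ and $D_{11}$ are the leading blocks of $T$ and $D$. Under $E_a$, $T_1$ is a Bartlett factor independent of $Q$. By Lemma 3.2(i) and (iv), this block contributes at least $r(p-1,n)\ge r-2$ to the risk. Hence $E_a(\hat\Sigma_{pp}-1)^2\le\delta+2$, and $E_a\hat\Sigma_{pp}\le3\sqrt{\delta+1}$.

Let $y=\sqrt{\lambda n}\,a+g$ be the last column of $Y$. Then $\hat\Sigma_{pp}=y^\top QDQ^\top y\ge y^\top QD^{(j)}Q^\top y$. The right-hand side involves $y$ only through $Q$ and $Q_1^\top y$, and $Q_1^\top g$ is centred and independent of $Q$. So

$$E_a\hat\Sigma_{pp}\ge\lambda nE_a(a^\top QD^{(j)}Q^\top a)\ge\lambda nE_0(\psi_a\,a^\top QD^{(j)}Q^\top a).$$

Integrate with respect to $\pi$. □

**Lemma A.4.** *Assume that $\lambda^2\ge\rho_*/B$ and $E_0\|\Gamma\|_F^2\le Bp^2/(\rho_*\ell)$. Then $\mathcal R(\mathcal V)\ge r+c\rho_*-1$, where $c$ depends only on $B$ and $b$.*

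**Proof.** By Lemma 3.1, it suffices to show that $j=\lfloor\delta\rfloor+1$ is at least $c\rho_*$. We may assume $j\le p/4$. For a matrix $X$, write $\tilde X=(\sqrt{\mu_i\mu_l}\,X_{il})$. By (13), $E_0\|\tilde D-\tilde D_0\|_F^2\le\delta$.

Let $\Pi$ be the projection on the range of $\tilde D-\tilde D^{(j)}$, which has rank at most $j$. We have $0\preceq\tilde D-\tilde D^{(j)}\preceq\Pi\tilde D\Pi$ and $0\preceq\tilde D_0\preceq I_p$. Hence

$$\|\tilde D-\tilde D^{(j)}\|_F\le\sqrt j+\|\tilde D-\tilde D_0\|_F.$$

It follows that $H=D^{(j)}-D_0^{(j)}$, which is the leading block of $D^{(j)}-D_0$, satisfies $E_0\|\tilde H\|_F^2\le9j$.

Let $J$ be the projection on the first $s=\lceil p/2\rceil$ coordinates. We have $\mu_l\ge n$ for $l\le s$, and $\sum_{i\le p-j}\mu_i^{-1}\le\log(ep/j)$. By Lemma A.2(i), the off-diagonal entries of $\Gamma$ have a common second moment, which is at most $C/(\rho_*\ell)$. The diagonal terms below add up to at most $E_0\|\Gamma\|_F^2/n^2$. Therefore

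$$\sum_{i\le p-j}\ \sum_{l\le s}\frac{E_0\Gamma_{il}^2}{\mu_i\mu_l}\le\frac{C\log(ep/j)}{\rho_*\ell}.$$

By Lemma 3.2 and Lemma A.2(i), $\xi=\tau\sum_{l\le s}d_l$ lies in $[1/(48b),1]$. By the Cauchy–Schwarz inequality, $E_0\operatorname{tr}(D^{(j)}\Gamma J)$ and $E_0\operatorname{tr}(D^{(j)}J\Gamma J)$ are both within

$$\zeta=C\{j\log(ep/j)/(\rho_*\ell)\}^{1/2}$$

of $\xi$.

Suppose first that $\zeta\le\xi/2$. As $D^{(j)}$ and $\Gamma$ are nonnegative definite, the Cauchy–Schwarz inequality and Lemma A.3 give

$$\frac{\xi^2}4\le\{E_0\operatorname{tr}(D^{(j)}\Gamma J)\}^2\le E_0\operatorname{tr}(D^{(j)}\Gamma)\ E_0\operatorname{tr}(D^{(j)}J\Gamma J)\le\frac{5\sqrt j}{\lambda}\cdot\frac{3\xi}2.$$

Hence $j\ge c\lambda^2\ge c\rho_*$.

Otherwise, $j\log(ep/j)\ge c\rho_*\ell$. If $x=\rho_*/j>1$, then $\log(ep/j)\le2\ell+\log x$. This gives $cx\le2+\log x$, so that $x$ is bounded. □

**Proof of Theorem 2.3.** Draw $V_1,\dots,V_K$ independently and uniformly. Let $\pi$ be the average of the uniform laws on their unit spheres. Given $Q$, the matrix $\Gamma$ is then an average of $K$ independent, identically distributed matrices. Their mean does not depend on $Q$, since $\psi_{Oa}(OQ)=\psi_a(Q)$ for every orthogonal $O$. It therefore equals $\tau I_{p-1}$.

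By (A.6), (A.7) and $h\le(q+1)k$, each of these matrices has a second moment at most $n^2(C_1\lambda)^{k/2}$, where $C_1\ge1$ depends only on $q$. So there is a fixed family for which

$$E_0\|\Gamma-\tau I_{p-1}\|_F^2\le n^2(C_1\lambda)^{k/2}/K. \tag{A.8}$$

For (10), take $\lambda=\sqrt{\rho_*}/C_1$. We may assume $\lambda\ge4$, since (10) is otherwise trivial. From the definitions,

$$K\rho_*^{-k/4}\ge\rho_*\ell,\qquad\rho_*\ell\le\bar\rho\,\ell\le p. \tag{A.9}$$

Hence (A.8) gives $E_0\|\Gamma\|_F^2\le p+n^2/(\rho_*\ell)\le Cp^2/(\rho_*\ell)$. Lemma A.4 and (18) yield (10).

For (11), take $\lambda=\sqrt\rho/C_1$. We may assume $\rho\ge p$ and $\lambda\ge4$. The right-hand side of (A.8) is now $n^2/\rho$. By Lemma 3.1, it suffices to consider an invariant estimator with maximum risk at most $p$, so that $\delta\le p$.

Let $\Pi$ be the spectral projection of the completed matrix $\Gamma$ for the eigenvalues below $1/8$, and let $\Pi^\perp=I_p-\Pi$. Then $\Pi^\perp\preceq8\Gamma$ and $E_0\operatorname{rank}\Pi\le1+64n^2/\rho$. Moreover,

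$$D\preceq(D-D^{(1)})+2\Pi D^{(1)}\Pi+2\Pi^\perp D^{(1)}\Pi^\perp,$$

where the first two terms together have rank at most $1+\operatorname{rank}\Pi$. If $\sigma_i$ are the eigenvalues of $\hat\Sigma$, Weyl's inequalities give

$$p-L(I_p,\hat\Sigma)\le\sum_i\min(1,2\sigma_i)\le1+\operatorname{rank}\Pi+4\operatorname{tr}(T\Pi^\perp D^{(1)}\Pi^\perp T^\top).$$

Under $E_0$, $T$ is independent of $Q$ and $E_0(T^\top T)\preceq2nI_p$. By Lemma A.3, the expectation of the right-hand side is at most

$$2+\frac{64n^2}\rho+64n\,E_0\operatorname{tr}(D^{(1)}\Gamma)\le C\big(1+p\sqrt{p/\rho}\,\big).\qquad\square$$

**Proof of Proposition 4.2.** Theorem 2.1 covers $p\ge n$. If $0<n-p<q$, the reduced echelon basis of $\operatorname{col}(Y)$ consists of vectors with at most $n-p+1\le q$ nonzero coordinates. By (5), the kernels of the $S_V$ span $\mathbb R^p$, and Theorem 2.1 gives the first claim.

Now fix $q$ and $n-p\ge q$, and let the constants depend on both. For each set $I$ of $q$ indices, consider the uniform law on the unit vectors supported by $I$ with $a_i\ge1/(2\sqrt q)$ for all $i\in I$. Let $\pi$ be the average of these laws.

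In (A.6), pairs with disjoint supports contribute nothing. Pairs with distinct but overlapping supports have probability at most $q^2/n$, and satisfy $\sin\vartheta\ge1/(2\sqrt q)$. Pairs with the same support have probability $1/K$, and (A.7) applies to them. Hence

$$E_0\|\Gamma\|_F^2\le Cn^2\big(1/n+\lambda^{k/2}/K\big).$$

Take $\lambda=\sqrt{\rho_*}$, which exceeds 4 for large $p$. By (A.9), Lemma A.4 applies. Together with (18) and (9), it gives

$$c\rho_*-C\le\mathcal R(\mathcal V)-\mathcal R_0\le C\bar\rho.$$

Here $\rho$ is of exact order $p^{4q/(k+4)}$, and $k+4=n-p-q+5$, which gives the exponent $\beta$. If $4q\ge k+4$, then $\rho_*$ is of order $p$. The difference is thus $o(p)$ exactly when $4q<k+4$, that is, when $n-p\ge5q-4$. □

## References

[1] W.N. Anderson, G.E. Trapp, Shorted operators II, SIAM J. Appl. Math. 28 (1975) 60–71.

[2] Y. Baraud, C. Giraud, S. Huet, Gaussian model selection with an unknown variance, Ann. Statist. 37 (2009) 630–672.

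[3] M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Ann. Statist. 46 (2018) 1932–1960.

[4] S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures Algorithms 22 (2003) 60–65.

[5] P.L. Davies, Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices, Ann. Statist. 15 (1987) 1269–1292.

[6] A.M. Haddouche, D. Fourdrinier, F. Mezoued, Scale matrix estimation of an elliptically symmetric distribution in high and low dimensions, J. Multivariate Anal. 181 (2021) 104680.

[7] L.R. Haff, Empirical Bayes estimation of the multivariate normal covariance matrix, Ann. Statist. 8 (1980) 586–597.

[8] W. James, C. Stein, Estimation with quadratic loss, in: Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 1, University of California Press, 1961, pp. 361–379.

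[9] J. Kiefer, Invariance, minimax sequential estimation, and continuous time processes, Ann. Math. Statist. 28 (1957) 573–601.

[10] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, J. Multivariate Anal. 100 (2009) 2237–2253.

[11] G. Novikov, Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians, arXiv:2502.06564, 2025.

[12] J.B. Selliah, Estimation and Testing Problems in a Wishart Distribution, Technical Report, Department of Statistics, Stanford University, 1964.

[13] N. Verzelen, Minimax risks for sparse regressions: Ultra-high dimensional phenomenons, Electron. J. Statist. 6 (2012) 38–90.
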